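# The Optimal Bias of Local Loss-Layer Filtering under Agnostic Corrupted Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against corrupted supervision modifies each example's loss-layer gradient after consulting a few other examples, and then backpropagates once. We determine the best worst-case bias of such *local rules* when their outputs are at most a fixed multiple of the largest observed loss-layer gradient. Suppose that an $\epsilon$-fraction of the $q$-dimensional labels is corrupted, and that the clean gradients of the data set have $L^p$ norm at most $\sigma$ in every direction, where $p\ge2$. Over all parameter dimensions $d$, the optimal bias is
$$\sigma\min\Big\{1,\ \big(\epsilon^{1-1/p}\sqrt{1+q/p}\big)^{1-1/p}\Big\}$$
up to absolute constants. Unrestricted estimators achieve $\sigma\epsilon^{1-1/p}$, so for fixed $q$ locality squares the exponent. The upper bound is attained by thresholding a score whose definition does not use the labels, and it needs no bound on the Jacobians. The lower bound holds for any fixed number $k$ of adaptively consulted labels, in a dimension exponential in $k$. For $p=2$ the rate is $\sigma\min\{1,(\epsilon q)^{1/4}\}$, the score is computable in polynomial time, and the lower bound already holds in a dimension quadratic in $k$.

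## 1 Introduction

Errors in labels change the gradient of a network in a restricted way. The gradient of example $i$ is $W_i^\top\alpha_i$, where $W_i\in\mathbb R^{q\times d}$ is the Jacobian of the outputs and $\alpha_i\in\mathbb R^q$ is the gradient at the loss layer. A wrong label changes only $\alpha_i$.

Liu, Sun, Wang, Tan and Zhou (2021) use this structure in their algorithm PRL(L), which discards the examples of a mini-batch with the largest loss-layer gradients. If $\|W_i\|_{op}\le C_W$ and $\|\alpha_i\|\le C_\alpha$ for all $i$, they bound the error by $4\epsilon C_WC_\alpha$, which they write as $O(\epsilon\sqrt q)$. They compare this with the $O(\sqrt\epsilon)$ error of SEVER (Diakonikolas et al., 2019), a more expensive spectral method, and ask whether their bound can be improved.

Under their hypotheses, a two-point argument shows that order $\epsilon$ is necessary (Section 3.2). Those hypotheses, however, bound the norm of every clean gradient. SEVER needs only a bound on the variance in each direction, which allows norms of order $\sqrt d$. This leaves open whether the structure of label corruption lets a loss-layer filter be dimension-free under directional assumptions, and how accurate such a filter can be.

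We answer both questions under directional $p$-th moment bounds on the clean gradients.

- **A dimension-free filter exists for arbitrary Jacobians.** It replaces the Euclidean norm at the loss layer with a seminorm built from the Jacobians alone (Theorem 1). For $p=2$ the seminorm can be found in polynomial time. For $p>2$ we prove only that it exists.
- **Its error is optimal among local rules with bounded outputs.** The match is up to an absolute constant, for all $\epsilon$, $q$ and $p$, in the worst case over $d$ (Theorem 2). The class includes mini-batch trimming, clipping and nearest-neighbor filtering at a given parameter value.
- **For $p=2$, no such rule matches SEVER.** The bias is of order at least $\sigma\min\{1,(\epsilon q)^{1/4}\}$ in the worst case, even if each example may consult a small constant times $\epsilon\sqrt d/q$ other labels (Theorem 3).

The results are theoretical, and we report no experiments.

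## 2 Background

Many methods for noisy labels select examples by their loss (Kumar et al., 2010; Han et al., 2018) or by the labels of their neighbors (Bahri et al., 2020). Haddock, Ma and Rebrova (2026) give a recent analysis of quantile-based loss filtering.

Dimension-free robust mean estimation in polynomial time begins with Diakonikolas et al. (2016) and Lai et al. (2016). Under directional $p$-th moments, the optimal error $\epsilon^{1-1/p}$ follows from the resilience argument of Steinhardt et al. (2018). Dong, Hopkins and Li (2019) score a point $g$ by $g^\top Yg$ for a density matrix $Y$, which they compute from the corrupted data and update over several rounds. Our score for $p=2$ has the same form, but one $Y$ serves for every possible labeling.

Clean covariates can help in specific regression models (Bhatia et al., 2015; Diakonikolas et al., 2026). We assume no model for the covariates or the labels. Residual thresholds that depend on the covariates are classical in bounded-influence regression (Hampel et al., 1986). On the negative side, Otsuka et al. (2026, Proposition 2) show that averaging one fixed function of each input is never a robust aggregator. Our lower bounds allow knowledge of the scale and of all Jacobians, as well as adaptive access to other labels.

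Several of our tools are borrowed. The score is a simultaneous version of the domination measure of Pietsch (1967), and its existence rests on an inequality of Latała and Nayar (2020). The log-determinant potential used for $p=2$ is in the tradition of Lewis (1978) and Tyler (1987), and we maximize it by Frank–Wolfe steps (compare Zhao and Freund, 2023). Theorem 3 uses the polynomial designs of Nisan and Wigderson (1994). We are not aware of earlier upper or lower bounds with the rate proved here.

## 3 Methodology

Fix a parameter $\theta\in\mathbb R^d$ and a data set of $m$ examples. The clean gradients and their mean are
$$g_i=W_i^\top\alpha_i,\qquad \mu=\frac1m\sum_{i=1}^m g_i .$$
The learner knows all $W_i$. It observes vectors $\delta_i\in\mathbb R^q$ that equal $\alpha_i$ outside a set of at most $\epsilon m$ indices, where $0<\epsilon<1/2$. An adversary with full knowledge chooses this set and the values on it. This is Problem 2 of Liu et al. (2021). Unmarked norms are Euclidean.

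**Assumption 1 (Directional moments).** For some $p\in[2,\infty)$ and every unit vector $v$,
$$\frac1m\sum_i|\langle g_i,v\rangle|^p\le\sigma^p .$$

By Hölder's inequality, Assumption 1 implies
$$\Big\|\frac1m\sum_{i\in S}g_i\Big\|\le\sigma\beta^{1-1/p}\qquad\text{whenever }|S|\le\beta m. \tag{1}$$
Throughout, we write
$$Q=\sqrt{1+q/p},\qquad \tau=\min\{1,\ Q\epsilon^{1-1/p}\},\qquad \rho=\tau^{1-1/p}.$$
Note that $\tau\ge\epsilon$.

### 3.1 Local Rules and Their Bias

**Definition 1 (Local rule).** A *$k$-local rule of gain $K\ge1$* knows $\epsilon,p,\sigma$ and all Jacobians, and may use shared randomness and unlimited computation. For each $i$, separately, it reads $\delta_i$ and at most $k$ other vectors $\delta_j$, chosen adaptively. It then outputs $\psi_i\in\mathbb R^q$ with $\|\psi_i\|\le K\max_{j\le m}\|\delta_j\|$. Its estimate is
$$\hat\mu=\frac1m\sum_iW_i^\top\psi_i,$$
and its *bias* is $\|\mathbb E\hat\mu-\mu\|$.

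Consider any procedure that draws a uniform mini-batch of size $k+1$ and averages at least a $1/K$ fraction of its gradients. Its expected update equals that of a $k$-local rule of gain $K$: example $i$ draws its $k$ batch-mates and simulates the procedure. This covers PRL(L), its variant PRL(G) that ranks full gradient norms, and spectral filtering within a mini-batch. The bias is the quantity that limits biased stochastic gradient descent.

**Definition 2 (Rank filter).** A *rank filter of gain $K$* gives each example a score determined by its index, its own $\delta_i$ and all the Jacobians. It discards a prescribed fraction of the whole data set with the highest scores, breaking ties by index. It sets $\psi_i=0$ for these examples and $\psi_i=c_0\delta_i$ for the others, for a fixed $c_0\in[0,K]$.

### 3.2 Gradient Estimation without Locality

The following standard facts give the benchmark.

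**Proposition 1 (Unrestricted estimators).** Under Assumption 1, some estimator always has error at most $4\sigma\epsilon^{1-1/p}$. If $m\ge1/\epsilon$, every estimator has bias at least $\sigma\epsilon^{1-1/p}/2$ on some instance with $d=1$.

The same two-point argument gives the lower bound $\epsilon C_WC_\alpha/2$ under the hypotheses of Liu et al. Their bound therefore cannot be improved by more than a constant in that setting.

### 3.3 One-Dimensional Supervision

Euclidean scores fail under Assumption 1, already for $q=1$ and $p=2$. Split $(1-\epsilon)m$ examples equally into groups $j=1,\dots,d-1$, with $W_i=\sqrt{d-1}\,e_j^\top$ and $\alpha_i=1$. Give the remaining examples $W_i=\sqrt{d-1}\,e_d^\top$ and $\alpha_i=0$, and corrupt them to $\delta_i=1/2$.

Assumption 1 holds with $\sigma=1$. Both the loss-layer norm and the full gradient norm rank the corrupted examples last. Trimming up to half of the data by either norm leaves an error of at least $\epsilon\sqrt{d-1}/2$.

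The Jacobians show where the danger lies. Many examples share the direction $e_d$, so small changes to their labels add up. The score $(g^\top Yg)^{1/2}$ with $Y=\operatorname{diag}(\frac{1-\epsilon}{d-1},\dots,\frac{1-\epsilon}{d-1},\epsilon)$ exposes them when $d$ is large, and this $Y$ does not depend on any label.

### 3.4 Extension to Arbitrary Jacobians and Multi-Dimensional Supervision

For a probability measure $\nu$ on the unit sphere of $\mathbb R^d$, define the scores
$$s_i(a)=\Big(\int|\langle a,W_iu\rangle|^p\,d\nu(u)\Big)^{1/p},\qquad a\in\mathbb R^q .$$
For every $\nu$, Assumption 1 gives
$$\frac1m\sum_is_i(\alpha_i)^p\le\sigma^p. \tag{2}$$
So few clean examples have a large score. The next lemma chooses $\nu$ so that examples with small scores cannot do much harm together.

**Lemma 1 (A label-independent score).** For any $W_1,\dots,W_m\in\mathbb R^{q\times d}$ and $p\ge2$, there is a finitely supported $\nu$ with the following property. Whenever $s_i(a_i)\le1$ for all $i$, every unit vector $v$ satisfies
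$$\frac1m\sum_i|\langle a_i,W_iv\rangle|^p\le(7Q)^p .$$
For $p=2$, such a $\nu$ is found by at most $1+8mq\ln d$ top-eigenvector computations on explicit $d\times d$ matrices.

> **Algorithm 1.**
> 1. If $\tau\ge1/2$, return $0$.
> 2. Take $\nu$ from Lemma 1 and compute the scores $s_i(\delta_i)$.
> 3. Discard either **(a)** every example with score above $\sigma\tau^{-1/p}$, or **(b)** the $\lfloor2\tau m\rfloor$ examples with the highest scores.
> 4. Return $\hat\mu=\frac1m\sum_{i\text{ kept}}W_i^\top\delta_i$.

Version (a) is a $0$-local rule of gain $1$. Version (b) is a rank filter of gain $1$ and does not need to know $\sigma$.

**Theorem 1 (Robust gradient estimation).** Under Assumption 1, both versions of Algorithm 1 satisfy $\|\hat\mu-\mu\|\le10\sigma\rho$.

**Remark 1.** Three cases are of particular interest.

- For $p=2$, the error is $O(\sigma(\epsilon q)^{1/4})$.
- Suppose Assumption 1 holds at $p=\max\{2,\ln(1/\epsilon)\}$ with the sub-Gaussian scaling $\sigma=\sigma_0\sqrt p$. Since $\rho\le Q\epsilon^{1-2/p}\le e^2Q\epsilon$, the error is $O\big(\sigma_0\,\epsilon\sqrt{q+\ln(1/\epsilon)}\big)$. Thus the rate $\epsilon\sqrt q$ of Liu et al. holds, up to the logarithm, without any bound on individual gradients.
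- Under their hypotheses, Assumption 1 holds for every $p$ with $\sigma=C_WC_\alpha$. Taking $p$ large recovers their bound up to a constant.

**Corollary 1 (Robust optimization).** Let the clean average loss $\phi$ be $L$-smooth, put $F=\phi(\theta_0)-\inf\phi$, and suppose $\rho\le1/20$. Iterate $\theta_{j+1}=\theta_j-\hat\mu_j/L$, running Algorithm 1(b) at each $\theta_j$. If the *centered* gradients $g_i-\mu$ satisfy Assumption 1 at every iterate, then
$$\frac1T\sum_{j<T}\|\nabla\phi(\theta_j)\|^2\le\frac{4LF}T+400\sigma^2\rho^2 .$$

### 3.5 Lower Bounds for Local Rules

**Theorem 2 (Optimality for every $p$).** For all $p\ge2$, $q\ge1$, $\epsilon\in(0,1/2)$, $k\ge0$ and $K\ge1$, there are $m$, $d$, $\sigma>0$ and Jacobians with the following property. For every $k$-local rule of gain $K$, and for every rank filter of gain $K$, some instance with these Jacobians satisfies Assumption 1 and has
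$$\|\mu-c\,\mathbb E\hat\mu\|\ge\frac{\sigma\rho}{120}\qquad\text{for all }c\in[0,1].$$

In the construction, the clean labels and the corrupted labels are two hidden columns of the Jacobians. A few labels do not reveal which column produced which label. Any rule that keeps the true signal therefore also keeps the planted one. The dimension used is at least exponential in $k$, but for $p=2$ a quadratic dimension suffices.

**Theorem 3 (Polynomial dimension for $p=2$).** Let $p=2$. For all $q,\epsilon,k,K$ as above, there are $\sigma>0$ and Jacobians with $d\le n^2$ and $m=n^4$, for some $n\le2500K(k+1)q/\epsilon$, with the following property. Every $k$-local rule of gain $K$ has bias at least $\sigma\rho/23$ on some instance with these Jacobians that satisfies Assumption 1.

The obstruction persists during training if the rule has no other channel of information.

**Corollary 2 (Lower bound for optimization).** Take the Jacobians of Theorem 2 and the objective
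$$\phi(\theta)=\frac1m\sum_i\langle\alpha_i,W_i\theta\rangle+\frac12\|\theta\|^2,$$
in which the labels are the $\alpha_i$. Start at $\theta_0=0$ and iterate $\theta_{j+1}=\theta_j-\gamma_j(\hat\mu_j+\theta_j)$ with deterministic steps $\gamma_j\in[0,1]$. Suppose every $\hat\mu_j$ is produced by one fixed rule covered by Theorem 2. Then on some instance satisfying Assumption 1, $\mathbb E\|\nabla\phi(\theta_j)\|\ge\sigma\rho/120$ for every $j$.

### 3.6 Comparison against Other Robust Methods

The table gives the errors divided by $\sigma$, up to constants and capped at $1$.

| Method | $p=2$ | General $p$ |
|---|---|---|
| Trimming by Euclidean norm | unbounded as $d\to\infty$ (Section 3.3) | not analyzed here |
| Best local rule of fixed $k$ and $K$, worst case over $d$ | $(\epsilon q)^{1/4}$ | $(1+q/p)^{(1-1/p)/2}\,\epsilon^{(1-1/p)^2}$ |
| Best unrestricted estimator | $\epsilon^{1/2}$ | $\epsilon^{1-1/p}$ |

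The instances of Theorem 3 have gradient covariance at most $\sigma^2I$, as SEVER requires. In that setting, the structure of label corruption lets a local rule replace dependence on $d$ by dependence on $q$. It does not let a local rule reach $\sqrt\epsilon$, even when $q=1$.

Three limits should be kept in mind.

- Assumption 1 concerns the data set at hand. For large $p$, it is considerably stronger than the corresponding population bound unless $m$ is large.
- Algorithm 1 shows what a filter can achieve statistically. We do not claim that computing $\nu$ is cheaper than running SEVER.
- The lower bounds do not cover rules of unbounded gain, or rules that pass label information between examples through $\theta$ or through earlier iterations.

## 4 Conclusion

Under directional $p$-th moments, local loss-layer rules of bounded gain have optimal dimension-free bias $\Theta(\sigma\rho)$. One threshold on a label-independent score attains it, and consulting any fixed number of further labels improves it by at most a constant. Two questions remain. The first is whether the lower bound holds in polynomial dimension when $p>2$. The second is whether, for $p=2$, the $\sqrt d$ consulted labels of Theorem 3 can be raised to nearly $d$.

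## References

- D. Bahri, H. Jiang, M. Gupta. Deep k-NN for noisy labels. ICML, 2020.
- K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NeurIPS, 2015.
- I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.
- Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
- J. Haddock, A. Ma, E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.
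- F. Hampel, E. Ronchetti, P. Rousseeuw, W. Stahel. *Robust Statistics: The Approach Based on Influence Functions.* Wiley, 1986.
- B. Han et al. Co-teaching: robust training of deep neural networks with extremely noisy labels. NeurIPS, 2018.
- B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.*, 1929.
- M. P. Kumar, B. Packer, D. Koller. Self-paced learning for latent variable models. NeurIPS, 2010.
- K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
- R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. *Adv. Math.*, 2020. arXiv:1907.09812.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- B. Liu, M. Sun, D. Wang, P.-N. Tan, J. Zhou. Learning deep neural networks under agnostic corrupted supervision. arXiv:2102.06735, 2021.
- N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
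- K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- A. Pietsch. Absolut p-summierende Abbildungen in normierten Räumen. *Studia Math.*, 1967.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
- R. Zhao, R. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.*, 2023.

## 5 Appendix

We use two standard facts about nets. The unit sphere of $\mathbb R^d$ has a $1/2$-net with at most $5^d$ points. A seminorm bounded by $\Lambda$ on such a net is bounded by $2\Lambda$ on the sphere.

### 5.1 Proof of Proposition 1

Choose any $\alpha'$ that satisfies Assumption 1 and differs from $\delta$ in at most $\epsilon m$ places, and return its mean gradient. It differs from $\alpha$ in at most $2\epsilon m$ places. Applying (1) to both $\alpha$ and $\alpha'$ bounds the error by $2\sigma(2\epsilon)^{1-1/p}$.

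For the lower bound, let $d=1$, $W_i=e_1\in\mathbb R^q$ and $\delta_i=0$ for all $i$. The clean vectors may equal $\sigma\epsilon^{-1/p}e_1$ on $\lfloor\epsilon m\rfloor\ge\epsilon m/2$ examples and $0$ elsewhere, or they may be the negatives of these. The two means differ by at least $\sigma\epsilon^{1-1/p}$. ∎

### 5.2 Proof of Lemma 1

We use two published results.

*Latała and Nayar (2020, Theorem 1).* For a random vector $X\in\mathbb R^q$, a nonempty set $\mathcal T\subset\mathbb R^q$ and $p\ge2$,
$$\Big(\mathbb E\sup_{a\in\mathcal T}|\langle a,X\rangle|^p\Big)^{1/p}\le2\sqrt e\,Q\,\sup_{a\in\mathcal T}\big(\mathbb E|\langle a,X\rangle|^p\big)^{1/p}.$$

*Knaster, Kuratowski and Mazurkiewicz (1929).* Let closed subsets $C_u$ of a simplex be indexed by its vertices. If every face is covered by the sets indexed by its own vertices, then all the $C_u$ have a common point.

**Existence.** Let $\mathcal V$ be a finite $1/2$-net of the sphere, and put $\Lambda=2\sqrt e\,Q$. For a probability vector $\nu$ on $\mathcal V$ and $u\in\mathcal V$, define
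$$h_i(\nu,u)=\sup\{|\langle a,W_iu\rangle|^p:\ s_i(a)<1\}\in[0,\infty],\qquad H(\nu,u)=\frac1m\sum_ih_i(\nu,u),$$
where $s_i$ is computed from $\nu$. By scaling, the supremum is unchanged if we allow $s_i(a)\le1$.

For fixed $a$, the condition $s_i(a)<1$ is open in $\nu$. Hence $h_i(\cdot,u)$ is lower semicontinuous, and the set $C_u=\{\nu:H(\nu,u)\le\Lambda^p\}$ is closed.

Apply the Latała–Nayar inequality with $X=W_iu$, $u\sim\nu$, and $\mathcal T=\{a:s_i(a)\le1\}$. Averaging over $i$ gives $\mathbb E_{u\sim\nu}H(\nu,u)\le\Lambda^p$. So every $\nu$ belongs to $C_u$ for some $u$ in its support, which is the covering condition.

Take $\nu\in\bigcap_uC_u$. If $s_i(a_i)\le1$ for all $i$, the seminorm $v\mapsto(\frac1m\sum_i|\langle a_i,W_iv\rangle|^p)^{1/p}$ is at most $\Lambda$ on $\mathcal V$. It is therefore at most $2\Lambda\le7Q$ on the sphere.

**Computation for $p=2$.** Put $Y=\int uu^\top d\nu(u)$. Let the rows of $U_i$ be an orthonormal basis of the row space of $W_i$; examples with $W_i=0$ contribute zero below. Define
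$$\ell_i(v)=(U_iv)^\top(U_iYU_i^\top)^{-1}U_iv,\qquad \Phi(Y)=\frac1m\sum_i\ln\det(U_iYU_i^\top).$$
Start from $Y=I/d$, and put $\gamma=1/(4mq)$. While some unit vector $v$ has $\frac1m\sum_i\ell_i(v)\ge2q$, replace $Y$ by $(Y+\gamma vv^\top)/(1+\gamma)$. Testing this condition is a top-eigenvector computation.

For such a $v$ we also have $\frac1m\sum_i\min\{\ell_i(v),2qm\}\ge2q$, since a single capped term already contributes $2q$. Using $\ln(1+x)\ge3x/4$ on $[0,1/2]$, each update increases $\Phi$ by at least
$$\frac1m\sum_i\ln(1+\gamma\ell_i(v))-q\ln(1+\gamma)\ \ge\ \frac{3q\gamma}2-q\gamma=\frac1{8m}.$$
Initially $\Phi\ge-q\ln d$, and always $\Phi\le0$ because $Y\preceq I$. So there are at most $8mq\ln d$ updates.

At termination, write $W_i^\top a=U_i^\top z$, so that $s_i(a)^2=z^\top U_iYU_i^\top z$. Cauchy–Schwarz gives $\langle a,W_iv\rangle^2\le s_i(a)^2\ell_i(v)$. The required average is thus at most $2q\le(7Q)^2$. ∎

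### 5.3 Proofs of Theorem 1 and Corollary 1

If $\tau\ge1/2$, the error is $\|\mu\|\le\sigma\le2\sigma\rho$. Otherwise $\tau=Q\epsilon^{1-1/p}$. Let $S$ be the corrupted set and $D$ the discarded set. We claim that $|S\cup D|\le3\tau m$ and that every kept score is at most $\sigma\tau^{-1/p}$.

In version (a), (2) shows that at most $\tau m$ uncorrupted examples are discarded, and the claim follows. In version (b), the size bound is immediate. More than $\tau m$ of the $\lfloor2\tau m\rfloor+1$ highest scores belong to uncorrupted examples. Each of these is at least every kept score, so (2) gives the score bound.

Now write
$$\hat\mu-\mu=\frac1m\sum_{i\in S\setminus D}W_i^\top\delta_i-\frac1m\sum_{i\in S\cup D}g_i .$$
Apply Lemma 1 with $a_i=\delta_i\tau^{1/p}/\sigma$ on $S\setminus D$ and $a_i=0$ elsewhere. By Hölder's inequality, the first term has norm at most
$$\epsilon^{1-1/p}\cdot7Q\cdot\sigma\tau^{-1/p}=7\sigma\rho .$$
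By (1), the second has norm at most $\sigma(3\tau)^{1-1/p}\le3\sigma\rho$. This proves Theorem 1.

For Corollary 1, the uncentered gradients satisfy Assumption 1 with $\sigma+\|\mu\|$ in place of $\sigma$, where $\mu=\nabla\phi(\theta_j)$. Version (b) does not use this value. Hence $\|\hat\mu-\mu\|\le10\rho\sigma+\|\mu\|/2$, and smoothness gives
$$\phi(\theta_j)-\phi(\theta_{j+1})\ge\frac{\|\mu\|^2-\|\hat\mu-\mu\|^2}{2L}\ge\frac{\|\mu\|^2/2-200\rho^2\sigma^2}{2L}.$$
Summing over $j$ completes the proof. ∎

### 5.4 Proofs of Theorem 2 and Corollary 2

Suppose first that $p>q$ and $p>\ln(1/\epsilon)$. Then $\rho\le\sqrt2\,e^2\epsilon$. On the lower-bound instance of Proposition 1, all $\delta_i$ vanish, so $\hat\mu=0$. Also $\|\mu\|\ge\sigma\epsilon/2\ge\sigma\rho/21$, which settles this case. From now on, assume
$$q\ge p\qquad\text{or}\qquad q<p\le\ln(1/\epsilon). \tag{3}$$

Put $\eta=\epsilon/2$. Let $P_\beta$ be the law of a vector that is uniform on $\{\pm q^{-1/2}\}^q$ with probability $\beta$, and zero otherwise.

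**Lemma 2.** Assume (3) and let $\beta\in\{\eta,\tau\}$. Fix $\xi\in\{\pm q^{-1/2}\}^q$ and a vector $w$ with $\|w\|\le1$. If the $u_j$ are independent with law $P_\beta$, then $H=\sum_jw_j\langle\xi,u_j\rangle$ satisfies $(\mathbb E|H|^p)^{1/p}\le6\beta^{1/p}/Q$.

*Proof.* Let $q\ge p$, and let $b_j$ indicate that $u_j\ne0$. Given the $b_j$, the variable $H$ is a Rademacher sum with variance $q^{-1}\sum_jw_j^2b_j$. Khintchine's inequality and $\sum_jw_j^2b_j\le1$ give
$$\mathbb E|H|^p\le(p/q)^{p/2}\,\mathbb E\sum_jw_j^2b_j\le(p/q)^{p/2}\beta .$$
Finally, $\sqrt{p/q}\le\sqrt2/Q$.

Let $q<p\le\ln(1/\epsilon)$. Then $Q\le\sqrt2$ and $\beta e^p\le\sqrt2\,e<4$. The variables $\langle\xi,u_j\rangle$ are symmetric and lie in $[-1,1]$, so
$$\mathbb E\cosh(pH)\le\prod_j\big(1+\beta w_j^2(\cosh p-1)\big)\le\exp(\beta e^p/2)\le1+2\beta e^p .$$
We also have $|x|^p\le\cosh(px)-1$ for all real $x$. For $|x|\le1$ this follows from $|x|^p\le x^2$, and for $|x|\ge1$ from $|x|^p\le e^{p|x|-2}$. Hence $(\mathbb E|H|^p)^{1/p}\le\sqrt2\,e\,\beta^{1/p}\le6\beta^{1/p}/Q$. ∎

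**The instances.** Put $A=\rho(1-\eta)/\eta$ and $B=\tau^{-1/p}$, so that $B\tau=\rho$. A $k$-local rule is also local for every larger $k$. We may therefore assume $k\ge1$ and
$$K(A+B)\sqrt{\pi/(2k)}\le\rho/16. \tag{4}$$
Let $N$ be large, $d=2N$ and $m=N^{\lceil p\rceil+2}$. Draw independent $x_{ij}\sim P_\eta$ and $y_{ij}\sim P_\tau$ for $i\le m$ and $j\le N$, and set
$$W_i=[\,Ax_{i1},\dots,Ax_{iN},\ By_{i1},\dots,By_{iN}\,].$$
Each pair $(I,J)\in[N]^2$ defines an instance and a test vector:
$$\alpha_i=y_{iI},\qquad \delta_i=\begin{cases}x_{iJ}&\text{if }x_{iJ}\ne0,\\ y_{iI}&\text{otherwise,}\end{cases}\qquad t=e_{N+I}-e_J .$$
Then $W_it=By_{iI}-Ax_{iJ}$, which has norm at most $A+B$.

With probability tending to one as $N\to\infty$, the following three properties hold.

**(i)** *For all $(I,J)$, at most $\epsilon m$ labels are corrupted and $\langle\mu,t\rangle\ge3\rho/4$.*

The corrupted fraction has expectation at most $\eta$, and $\langle\mu,t\rangle$ has expectation $B\tau=\rho$. Apply Hoeffding's inequality and a union bound.

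**(ii)** *For all $I$, Assumption 1 holds with $\sigma=40$.*

Fix a unit vector $v$, and condition on a nonzero value of $y_{iI}$. Split $\langle y_{iI},W_iv\rangle$ into the contributions of the $x$-columns, of column $N+I$, and of the other $y$-columns. Since $y_{iI}\ne0$ has probability $\tau$, Lemma 2 gives
$$\big(\mathbb E|\langle y_{iI},W_iv\rangle|^p\big)^{1/p}\le\tau^{1/p}\big(6A\eta^{1/p}/Q+B+6B\big)\le19 .$$
Here we used $\tau^{1/p}A\eta^{1/p}/Q\le\tau/(Q\eta^{1-1/p})\le2$.

Each summand $|\langle y_{iI},W_iv\rangle|^p$ is at most $((A+B)\sqrt N)^p$. By Hoeffding's inequality, their average exceeds $19^p+1\le20^p$ with probability at most $\exp(-2N^2/(A+B)^{2p})$. Take a union bound over $I$ and a $1/2$-net of size at most $5^{2N}$, and pass from the net to the sphere.

**(iii)** *For any distinct rows $i_0,\dots,i_k$ and uniform $(I,J)$, each value of $\big((x_{i_rJ},y_{i_rI})\big)_{r=0}^k$ has probability within $2N^{-1/4}$ of its probability under $(P_\eta\times P_\tau)^{k+1}$.*

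The frequency of a given $x$-pattern among the $N$ columns deviates from its mean by more than $N^{-1/4}$ with probability at most $2e^{-2\sqrt N}$. The same holds for $y$-patterns. There are polynomially many choices of rows and patterns, so a union bound applies. Since $I$ and $J$ are independent, the joint probability is the product of the two frequencies.

Fix Jacobians with these three properties.

**A local rule cannot see $t$.** Let $(x,y)\sim P_\eta\times P_\tau$, and let $\delta(x,y)$ be the observed label defined above. For each nonzero value $\xi$,
$$\mathbb E\big[(By-Ax)\mathbf 1\{\delta=\xi\}\big]=\big(B\tau(1-\eta)-A\eta\big)2^{-q}\xi=0 .$$
If $\delta=0$, then $x=y=0$. Therefore
$$\mathbb E[By-Ax\mid\delta]=0. \tag{5}$$

Fix $i$ and the randomness of the rule. We may assume that the rule reads exactly $k$ distinct other rows. Let $\omega=(\omega_0,\dots,\omega_k)$ list the pairs $(x_{jJ},y_{jI})$ of the rows $j$ that it reads, in order, starting with row $i$.

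Each possible value of $\omega$ determines which rows are read. The run produces that value exactly when those rows carry those pairs. So by (iii), each value has probability within $2N^{-1/4}$ of its probability under the product law.

The output $\psi_i$ depends only on $\delta(\omega_0),\dots,\delta(\omega_k)$, and $\|\psi_i\|\le K$. Under the product law, (5) shows that $\langle\psi_i,W_it\rangle$ has mean zero. Hence, for $N$ large enough independently of the rule,
$$\mathbb E_{I,J}\langle\mathbb E\hat\mu,t\rangle\le2N^{-1/4}(2^q+1)^{2(k+1)}K(A+B)\le\rho/8 .$$

**Rank filters.** Let $r_i\in\{0,1/m,\dots,(m-1)/m\}$ be the fraction of examples that outrank example $i$. A rank filter keeps $i$ exactly when $r_i\ge\beta$, for a fixed $\beta$. Replacing $r_i$ by its estimate from $k$ independent uniform examples gives a $k$-local rule.

By Hoeffding's inequality, the two decisions on example $i$ differ with probability at most $e^{-2k(r_i-\beta)^2}$. The average of this over $i$ is at most $1/m+\sqrt{\pi/(2k)}$. By (4), for large $N$ the two values of $\langle\mathbb E\hat\mu,t\rangle$ differ by at most $\rho/8$.

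**Conclusion.** For either kind of rule, some $(I,J)$ has $\langle\mathbb E\hat\mu,t\rangle\le\rho/4$. By (i), $\langle\mu-c\,\mathbb E\hat\mu,t\rangle\ge\rho/2$ for all $c\in[0,1]$. Since $\|t\|=\sqrt2$ and $\sigma=40$, Theorem 2 follows.

In Corollary 2, the Jacobians and the loss-layer gradients do not depend on $\theta$. By induction, $\mathbb E\theta_j=-c_j\mathbb E\hat\mu$ for some $c_j\in[0,1]$. Thus $\mathbb E\nabla\phi(\theta_j)=\mu-c_j\mathbb E\hat\mu$, and Jensen's inequality completes the proof. ∎

### 5.5 Proof of Theorem 3

Here $\tau=\min\{1,\sqrt{(1+q/2)\epsilon}\}$ and $\rho=\sqrt\tau$. By Bertrand's postulate, there is a prime $n$ with
$$1200K(k+1)q/\epsilon\le n\le2500K(k+1)q/\epsilon .$$

**The Jacobians.** Choose disjoint sets $P,R\subset\mathbb F_n$ with
$$|P|=q\lfloor\epsilon n/(2q)\rfloor,\qquad |R|=q\lfloor\tau n/(8q)\rfloor .$$
Put $a=2|P|/n\in[\epsilon/2,\epsilon]$ and $b=2|R|/n\in[\tau/8,\tau/4]$. Assign an output coordinate $o(l)\in[q]$ to each $l\in P\cup R$, so that both $P$ and $R$ are split evenly among the $q$ coordinates.

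The examples are the $n^4$ polynomials $f$ of degree at most $3$ over $\mathbb F_n$. Two distinct examples agree at no more than three points. For uniform $f$, the values at any four distinct points are independent and uniform.

A parameter vector is a family $w=(w_l)_{l\in P\cup R}$ of mean-zero functions $w_l:\mathbb F_n\to\mathbb R$, with squared norm $\sum_l\frac1n\sum_cw_l(c)^2$. This is a Euclidean space of dimension at most $n^2$. Write $w_P$ and $w_R$ for the two parts of $w$. With $A=\sqrt{q/b}$, define
$$x_f(w)=\sum_{l\in P}w_l(f(l))\,e_{o(l)},\qquad y_f(w)=\sum_{l\in R}w_l(f(l))\,e_{o(l)},\qquad W_fw=Ax_f(w)+y_f(w).$$

**The labels.** Draw independent uniform $u_l,u_l'\in\mathbb F_n$, and let $h_l=\mathbf 1_{u_l}-\mathbf 1_{u_l'}$. Put $X_f=x_f(h)$ and $Y_f=y_f(h)$; both lie in $\mathbb Z^q$. Write $\operatorname{unit}(z)=z/\|z\|$, with $\operatorname{unit}(0)=0$, and set
$$\alpha_f=\operatorname{unit}(Y_f),\qquad \delta_f=\operatorname{unit}(X_f+Y_f),\qquad t=\frac{h_R}b-\frac{h_P}{Aa}.$$
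Then $W_ft=Y_f/b-X_f/a$.

*Every $h$ gives a valid instance.* The fraction of examples with $X_f\ne0$ is at most $2|P|/n\le\epsilon$. Each $h_l$ has squared norm at most $2/n$, so four-wise independence gives
$$\mathbb E_f\langle Y_f,x_f(w)\rangle^2\le\frac{|R|}q\cdot\frac2n\,\|w_P\|^2=\frac{\|w_P\|^2}{A^2},\qquad \mathbb E_f\|y_f(w)\|^2=\|w_R\|^2 .$$
A nonzero $Y_f$ has norm at least $1$, so $|\langle\alpha_f,x_f(w)\rangle|\le|\langle Y_f,x_f(w)\rangle|$. Therefore
$$\big(\mathbb E_f\langle\alpha_f,W_fw\rangle^2\big)^{1/2}\le\|w_P\|+\|w_R\|\le\sqrt2\,\|w\|,$$
and Assumption 1 holds with $\sigma=\sqrt2$.

Since $b^2/(qa)\le\tau^2/(8q\epsilon)\le1$, we also have
$$\|t\|^2\le\frac1b+\frac b{qa}\le\frac2b\le\frac{16}{\rho^2}. \tag{6}$$

**The clean mean sees $t$.** Fix $f$ and average over $h$. The variables $\xi_l=h_l(f(l))$ are independent, and each takes the values $1$ and $-1$ with probability $\lambda=(n-1)/n^2$ apiece. The vector $X_f$ is centered and independent of $Y_f$. Keeping only the event that exactly one $\xi_l$ with $l\in R$ is nonzero, we get
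$$\mathbb E\langle\alpha_f,W_ft\rangle=\frac{\mathbb E\|Y_f\|}b\ge\frac{2\lambda|R|(1-2\lambda)^{|R|-1}}b\ge\Big(1-\frac1n\Big)(1-b)\ge\frac12 . \tag{7}$$

**A local rule does not.** Fix $f$ and the randomness of the rule. For any array $Z=(Z_g)$ of vectors in $\mathbb Z^q$, indexed by the examples, let $\Psi(Z)$ be the output $\psi_f$ on the input $(\operatorname{unit}(Z_g))_g$. Then $\|\Psi\|\le K$. From now on, $Z$ denotes the actual array $X+Y$.

For $o\in[q]$ and $s=\pm1$, let $E_{o,s}$ be the array with $se_o$ in entry $f$ and zeros elsewhere. Define
$$\kappa_o=\sum_{s=\pm1}s\,\mathbb E\,\Psi_o(Z+E_{o,s}).$$
We show that every $l$ with $o(l)=o$ has nearly the same correlation $\lambda\kappa_o$ with the output, whether $l$ lies in $P$ or in $R$.

Fix such an $l$ and a sign $s$. Let $Z^{-l}$ be $Z$ with the contribution of $h_l$ removed, and let $u''$ be independent and uniform on $\mathbb F_n\setminus\{f(l)\}$. Compare the runs of the rule on three arrays:
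$$Z^{(0)}=Z^{-l}+E_{o,s},\qquad Z^{(1)}=Z+E_{o,s},\qquad Z^{(2)}_g=Z^{-l}_g+s\,(\mathbf 1_{f(l)}-\mathbf 1_{u''})(g(l))\,e_o .$$
The array $Z^{(2)}$ has the law of $Z$ conditioned on $\xi_l=s$, and it agrees with $Z^{(0)}$ in entry $f$.

The run on $Z^{(0)}$ is independent of $u_l,u_l',u''$ and reads at most $k+1$ entries. So, except with probability $4(k+1)/n$, it reads no $g$ with $g(l)\in\{u_l,u_l',u''\}$. In that case it coincides with the run on $Z^{(1)}$. If this common run also reads no $g\ne f$ with $g(l)=f(l)$, it coincides with the run on $Z^{(2)}$ as well. Hence
$$\Pr\big[\Psi(Z^{(2)})\ne\Psi(Z^{(1)})\big]\le\frac{4(k+1)}n+\chi_{l,s},$$
where $\chi_{l,s}$ is the probability that the run on $Z+E_{o(l),s}$ reads some $g\ne f$ with $g(l)=f(l)$. It follows that
$$\Big|\mathbb E\big[\Psi_{o(l)}(Z)\,\xi_l\big]-\lambda\kappa_{o(l)}\Big|\le2K\lambda\sum_{s=\pm1}\Big(\frac{4(k+1)}n+\chi_{l,s}\Big). \tag{8}$$

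For fixed $(o,s)$, the run on $Z+E_{o,s}$ reads at most $k$ other polynomials, and each agrees with $f$ at no more than three points. Thus $\sum_{l,s}\chi_{l,s}\le6kq$.

Sum (8) over $l\in P$ and divide by $a=2|P|/n$. Since $P$ is split evenly, $n\lambda\le1$ and $|P|\le n$,
$$\Big|\frac{\mathbb E\langle\Psi(Z),X_f\rangle}a-\frac{n\lambda}{2q}\sum_o\kappa_o\Big|\le\frac{14K(k+1)q}{|P|}.$$
The same bound holds with $Y_f,b,R$ in place of $X_f,a,P$, and the main term is identical. Subtracting, and using $|P|\ge\epsilon n/4$ and $|R|\ge\epsilon n/16$, gives
$$\big|\mathbb E\langle\psi_f,W_ft\rangle\big|\le\frac{280K(k+1)q}{\epsilon n}\le\frac14 . \tag{9}$$

Average (7) and (9) over $f$ and over the randomness of the rule. Some $h$ then satisfies $\langle\mu-\mathbb E\hat\mu,t\rangle\ge1/4$. By (6), the bias on this instance is at least $\rho/16\ge\sigma\rho/23$. ∎
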